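# Private Jaccard Sketches for Every Seed: Optimal Error and a Threshold at $\tau^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aumüller, Bourgeat, and Schmurr estimate the Jaccard similarity of sets with at least $\tau$ items from locally private sketches that hide any change of $\alpha$ items. For fixed privacy parameters their error is $O(\sqrt{\alpha/\tau})$, and privacy holds on average over the shared hash functions. We show that their guarantee cannot be extended to every choice of these functions. Any scheme with this stronger property has error $\Omega(\min\{1,\alpha^{3/2}/\tau\})$ for $\alpha\ge\sqrt\tau$, so its error cannot tend to zero once $\alpha\ge\tau^{2/3}$. For polynomially small $\delta$, we determine the optimal error up to a constant factor, including its dependence on $\varepsilon$, on $\delta$, and on all logarithms.

## 1 Introduction

Local differential privacy is meant for users who do not trust the curator of their data. Similarity sketches, however, rely on hash functions that all users share. Somebody has to choose these functions, and afterwards everybody knows them.

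The `RRMinHash` mechanism of Aumüller, Bourgeat, and Schmurr [1] applies randomized response to about $\tau/\alpha$ MinHash values. A fixed change of $\alpha$ items usually alters only $O(1)$ of these values. The noise is calibrated to this number, and the remaining cases are charged to $\delta$. Once the hash functions are known, one can delete the minimizers of up to $\alpha$ of them. The guarantee therefore covers neither a curator who picks the functions nor items that are chosen in response to them.

This paper asks what it costs to be private for *every* value of the shared seed. For $\alpha=1$, Stausholm [16] showed that Euclidean sketches can have this property at little cost. For the larger neighborhoods of [1], the cost turns out to be polynomial. With $\varepsilon=1$, $\delta=\tau^{-50}$, and $\alpha\ge500\ln\tau$, our results give the following picture.

| Range of $\alpha\ln\tau$ | Optimal error |
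|---|---|
| up to $\tau^{1/2}$ | $\Theta\big(\sqrt{\alpha\ln\tau/\tau}\big)$ |
| from $\tau^{1/2}$ to $\tau^{2/3}$ | $\Theta\big((\alpha\ln\tau)^{3/2}/\tau\big)$ |
| above $\tau^{2/3}$ | $\Theta(1)$ |

Section 4 gives a short proof of the $\tau^{2/3}$ barrier that applies even to constant $\delta$ (Theorem 1). Section 5 describes a sketch that is private for every seed (Theorem 2), and Section 6 proves that it is optimal (Theorem 3). The lower bounds place no restriction on the form, size, or running time of a sketch. Earlier work is discussed in Section 7.

## 2 (Local) Differential Privacy with a Public Seed

Each user holds a set $x\subseteq[m]$ with $|x|\ge\tau$. Two sets are *neighboring* if their symmetric difference has at most $\alpha$ items. We assume $m\ge2\tau$ and $2\le\alpha\le\tau$.

A *scheme* consists of a public random seed $\omega$, a randomized algorithm $\mathcal A_\omega$ that each user runs with independent private coins, and an estimator $\hat J_\omega$. It has *error* at most $E$ if, for all $x$ and $y$,
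$$\Pr\big[\,|\hat J_\omega(\mathcal A_\omega(x),\mathcal A_\omega(y))-J(x,y)|\le E\,\big]\ge 2/3,\qquad J(x,y)=\frac{|x\cap y|}{|x\cup y|}.$$
This probability includes the choice of the seed.

**Definition 1.** A scheme is *seedwise $(\varepsilon,\delta)$-LDP* if, for every $\omega$, all neighboring $x,x'$, and every event $S$,
$$\Pr[\mathcal A_\omega(x)\in S]\le e^\varepsilon\Pr[\mathcal A_\omega(x')\in S]+\delta .$$

The analysis in [1] gives this inequality for the pair $(\omega,\mathcal A_\omega(x))$ with $\omega$ random. We call that *averaged* privacy.

## 3 Basic Setup

Throughout, we write
$$n=\tau,\qquad r=\lfloor\alpha/2\rfloor,\qquad\lambda=\ln(1/\delta),\qquad T=\frac{\varepsilon^2n}{r\lambda}.$$

**Hard Instances.** We identify $x\in\{\pm1\}^n$ with the set $\{(i,x_i):i\in[n]\}$. Strings at Hamming distance at most $r$ are then neighboring, and
$$J(x,y)=\Gamma(\langle x,y\rangle/n),\qquad \Gamma(t)=\frac{1+t}{3-t},\qquad \tfrac14\le\Gamma'\le1\ \text{ on }[-1,1].$$
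An algorithm on $\{\pm1\}^n$ is *private at radius $r$* if it is $(\varepsilon,\delta)$-differentially private for inputs at distance at most $r$.

Let $U$ be the uniform distribution on $\{\pm1\}^n$. A pair $(X,Y)$ is *$\rho$-correlated* if $X\sim U$ and each $Y_i$ independently copies $X_i$ with probability $\rho$ and is uniform otherwise. Then $\langle X,Y\rangle/n$ has mean $\rho$ and variance at most $1/n$.

**Basic Building Blocks.** Let $D(\nu)=\mathrm{KL}(\nu\|U)$, in nats. By *$p$-noise* we mean flipping each coordinate independently with probability $p\le1/2$. We use three known facts.

- **(F1)** [15, Ch. 9] If $X'$ arises from $X\sim U$ by $p$-noise, then $\Pr[X\in S,\ X'\in S]\le U(S)^{1/(1-p)}\le U(S)^{1+p}$ for every set $S$.
- **(F2)** [5] If $\nu'$ arises from $\nu$ by $p$-noise, then $D(\nu')\le(1-2p)^2D(\nu)$.
- **(F3)** [13] Every $\nu$ has a coupling with $U$ of expected Hamming distance at most $\sqrt{nD(\nu)/2}$.

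**Posteriors.** Let $\mathcal A$ be private at radius $r$, let $X\sim U$, and let $A=\mathcal A(X)$. Denote the law of $X$ given $A=a$ by $\nu_a$, its density with respect to $U$ by $f_a$, and its mean by $\mu_a$.

**Lemma 1.** *If $x,x'$ have distance at most $r$ and $t>0$, then*
$$\Pr[f_A(x')<e^{-\varepsilon-t}f_A(x)\mid X=x]\le\frac{\delta}{1-e^{-t}}.$$

*Proof.* The function $a\mapsto f_a(x)$ is the density of $\mathcal A(x)$ with respect to the law of $A$. If the event has probability $q$ on input $x$, it thus has probability at most $e^{-\varepsilon-t}q$ on input $x'$. Privacy gives $q\le e^{-t}q+\delta$. ∎

## 4 A Lower Bound via Transportation

The idea is as follows. The first sketch carries $O(n/r)$ nats about $X$, and hence $O(\rho^2n/r)$ nats about $Y$. Changing $O(\rho n/\sqrt r)$ coordinates of $Y$ removes this dependence. If that is at most $r$ coordinates, the second sketch has to hide the change.

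**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $\tau$. If $\sqrt\tau\le\alpha\le\tau$ and $\delta\le1/100$, then every seedwise $(\varepsilon,\delta)$-LDP scheme has error at least $c\min\{1,\alpha^{3/2}/\tau\}$.*

*Proof.* Fix a seed and let $p=r/(4n)$. We first bound the information in a truncated sketch. Obtain $X'$ from $X$ by independent $p$-noise. The two strings are within distance $r$ with probability $1-o(1)$. By Lemma 1, the event $H=\{f_A(X')\ge e^{-\varepsilon-1}f_A(X)\}$ has probability at least $0.97$.

For an output $a$ and an integer $j$, let $S_j=\{x:f_a(x)\ge e^{j-\varepsilon-1}\}$. Since $\mathrm E_Uf_a=1$, we have $U(S_j)\le e^{\varepsilon+1-j}$ and $\sum_je^{j+1}U(S_j)\le2e^{\varepsilon+2}$. Splitting according to $j=\lfloor\ln f_a(X)\rfloor$ and using (F1), we get for every integer $t$
$$\Pr[H,\ \ln f_a(X)\ge t\mid A=a]\le\sum_{j\ge t}e^{j+1}U(S_j)^{1+p}\le2e^{\varepsilon+2}e^{-p(t-\varepsilon-1)}.$$
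This is at most $0.01$ for some $t=O_\varepsilon(n/r)$.

Let $\tilde A=A$ if $\ln f_A(X)<t$, and let $\tilde A=\bot$ otherwise. Then $\Pr[\tilde A\ne A]\le0.04$. Given $X$, the density of $\tilde A$ with respect to the equal mixture of the law of $A$ and the point mass at $\bot$ is at most $2e^t$. Hence $I(X;\tilde A)\le t+1$.

Now let $(X,Y)$ be $\rho$-correlated, where
$$0\le\rho\le\rho_0:=\min\Big\{1,\frac r{50\sqrt{n(t+1)}}\Big\}.$$
By (F2), $I(Y;\tilde A)\le\rho^2(t+1)$. Apply (F3) to the law of $Y$ given $\tilde A$. This yields $Y_0\sim U$, independent of $\tilde A$, whose expected distance from $Y$ is at most $r/50$. So $Y$ and $Y_0$ are neighboring with probability at least $0.98$.

We now average over the seed, and let the estimator return $0$ on $\bot$. Suppose that the error is $E$, and let $I_\rho$ be the interval of radius $E+10/\sqrt n$ around $\Gamma(\rho)$. By Chebyshev's inequality, the estimate computed from $\tilde A$ and $\mathcal A_\omega(Y)$ lies in $I_\rho$ with probability at least $2/3-0.05$. Applying privacy for each fixed $(\omega,\tilde A,Y,Y_0)$ gives
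$$\Pr\big[\hat J_\omega(\tilde A,\mathcal A_\omega(Y_0))\in I_\rho\big]\ge e^{-\varepsilon}(2/3-0.05-0.02-\delta)\ge e^{-\varepsilon}/2 .$$
This step needs seedwise privacy, because the pair $(Y,Y_0)$ depends on $\omega$.

The law of $(\omega,\tilde A,Y_0)$ does not depend on $\rho$. So at most $2e^\varepsilon$ of the intervals $I_\rho$ are pairwise disjoint, and $E+10/\sqrt n=\Omega(e^{-\varepsilon}\rho_0)$. The theorem follows because $\rho_0=\Omega_\varepsilon(\min\{1,r^{3/2}/n\})=\Omega_\varepsilon(n^{-1/4})$. ∎

## 5 LDP Sketches via the Gaussian Mechanism

Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Put $N=\tau^3$ and $K=\lceil T+C\alpha\ln\tau\rceil$ for a large constant $C$. We fix a matrix $\Pi\in\{\pm1/\sqrt K\}^{K\times N}$, which is not part of the seed, with two properties:

1. $\|\Pi d\|^2\le4\alpha$ for every $d\in\{0,\pm1\}^N$ with at most $2\alpha$ nonzero entries.
2. The average of $\langle\Pi_i,\Pi_j\rangle^2$ over pairs of distinct columns is at most $2/K$.

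Such a matrix exists. A random one satisfies $\|\Pi d\|^2\le2\|d\|^2$ for a fixed $d$ with probability $1-e^{-\Omega(K)}$ [4], and there are at most $(2N+1)^{2\alpha}$ vectors $d$ to consider. Property 2 holds with probability at least $1/2$ by Markov's inequality.

**Preprocessing.** The seed consists of independent uniform ranks in $[0,1]$ for all items, a random function $h:[m]\to[N]$, and $N$ random signs. A user keeps the set $\bar x$ of the $\tau$ items of $x$ with smallest rank, breaking ties by index. Let $u_x\in\{0,\pm1\}^N$ carry the random signs on $h(\bar x)$ and be zero elsewhere. The user publishes
$$\hat x=\Pi u_x+\mathcal N(0,\sigma^2I_K)\quad\text{and}\quad |x|+\mathrm{Lap}(2\alpha/\varepsilon),\qquad\text{where }\sigma^2=\frac{32\alpha\ln(1.25/\delta)}{\varepsilon^2}.$$

**Similarity Estimation.** Round each noisy size up to $\tau$ if it is smaller, and let $\hat b$ be the ratio of the smaller to the larger one. Let $\hat q$ be $\langle\hat x,\hat y\rangle/\tau$, clipped to $[0,\hat b]$. Return $\hat q/(1+\hat b-\hat q)$.

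**Theorem 2.** *This scheme is seedwise $(\varepsilon,\delta)$-LDP, and for every universe size its error is*
$$O\Big(\frac1{\sqrt T}+\frac{\sqrt{\alpha\ln\tau}}T\Big)=O\Big(\frac{\sqrt{\alpha\ln(1/\delta)}}{\varepsilon\sqrt\tau}+\frac{\alpha^{3/2}\ln(1/\delta)\sqrt{\ln\tau}}{\varepsilon^2\tau}\Big).$$

*Proof.* Fix any seed, and pass from $x$ to a neighbor by first inserting and then deleting items. Each step exchanges at most one item of $\bar x$. By Property 1, $\Pi u_x$ has $\ell_2$-sensitivity at most $2\sqrt\alpha$. Privacy follows by composing the Gaussian and Laplace mechanisms with budget $\varepsilon/2$ each [9].

For utility, assume $|x|\ge|y|$, and put $q=|x\cap y|/|x|$ and $b=|y|/|x|$. Then $J(x,y)=q/(1+b-q)$, which is a Lipschitz function on $0\le q\le b\le1$. We have $\mathrm E|\hat b-b|=O(\alpha/(\varepsilon\tau))=O(1/T)$, so it remains to consider $\hat q$.

Let $x^\circ$ contain the items of $x$ with rank at most $\tau/|x|$, and define $y^\circ$ likewise. The sets $x^\circ$ and $\bar x$ are nested, so their symmetric difference has expected size at most $\sqrt\tau$. The same holds for $y$. Moreover, $|x^\circ\cap y^\circ|$ is binomial with mean $\tau q$. Thus $\mathrm E\big||\bar x\cap\bar y|-\tau q\big|\le3\sqrt\tau$.

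With probability at least $1-2/\tau$, the function $h$ is injective on $\bar x\cup\bar y$. Condition on this event. Over the signs, $\langle\Pi u_x,\Pi u_y\rangle$ has mean $|\bar x\cap\bar y|$ and variance at most $2\sum\langle\Pi_i,\Pi_j\rangle^2$, where the sum is over $i\ne j$ in $h(\bar x\cup\bar y)$. By Property 2, this averages to at most $16\tau^2/K$. The Gaussian noise adds variance $2\sigma^2\tau+K\sigma^4$.

Since $\sigma^2/\tau=O(1/T)$, with probability at least $0.9$ we have
$$|\hat q-q|=O\big(\tau^{-1/2}+K^{-1/2}+T^{-1/2}+\sqrt K/T\big).$$
Our choice of $K$ gives the claim. ∎

## 6 A Matching Lower Bound via Entropy

In this section $\gamma>0$ is a small absolute constant, $n$ is large, and
$$n^{-\gamma}\le\varepsilon\le1,\qquad50\ln n\le\lambda\le n^\gamma,\qquad r\ge4\lambda. \tag{1}$$
We write $O^*(B)$ for a quantity of absolute value at most $n^{C\gamma}B$, where $C$ is an absolute constant that does not depend on $\gamma$.

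Fix an algorithm that is private at radius $r$. We will bound the Frobenius norm of
$$\Sigma=\mathrm E[\mu_A\mu_A^{\mathsf T}],$$
which controls how much two sketches reveal about the correlation of their inputs. A statement holds for *typical* $a$ if it fails for $A$ with probability $O(n^{-6})$.

### 6.1 Small Moves Cannot Erase Information

Markov kernels $W_a$ on $\{\pm1\}^n$, one for each output $a$, form a *small move* if there is a single kernel $W$ such that:

- **(M1)** Applied to $X\sim U$, the kernel $W$ flips more than $r$ coordinates with probability at most $\delta$.
- **(M2)** $\sum_{x'}W_a(x,x')^2/W(x,x')\le\delta^{-1/2}$ for all $a$ and $x$.

To check (M1), we use the following Chernoff bound. If independent events have probabilities summing to at most $r/3$, then
$$\Pr[\text{more than } r \text{ of them occur}]\le2^{-r}e^{r/3}\le\delta/4. \tag{2}$$

**Lemma 2.** *For every small move and typical $a$, we have $D(\nu_a)-D(\nu_aW_a)\le3\varepsilon$.*

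*Proof.* The Cauchy–Schwarz and Markov inequalities give the following principle.

> $(*)$ Suppose that an event has probability at most $3\delta/\varepsilon$. Change the measure by a density of second moment at most $\delta^{-1/2}$, keeping the law of $A$. The event then has probability at most $\sqrt{3/\varepsilon}\,\delta^{1/4}\le n^{-12}$, and so it has conditional probability at most $n^{-6}$ for typical $a$.

If $X'\sim W(X,\cdot)$, then by (M1) and Lemma 1 the event $f_A(X')<e^{-2\varepsilon}f_A(X)$ has probability at most $3\delta/\varepsilon$. Now draw $X'\sim W_A(X,\cdot)$ instead, and condition on a typical $a$. By (M2) and $(*)$, the event has probability at most $n^{-6}$.

Outside the event, the function $L=\ln(f_a+2^{-n})$ satisfies $L(X')\ge L(X)-2\varepsilon$. Its range has length at most $2n$, and $\mathrm E L(X)\ge D(\nu_a)$. The variational formula for relative entropy gives
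$$D(\nu_aW_a)\ge\mathrm EL(X')-\ln\mathrm E_Ue^L\ge D(\nu_a)-2\varepsilon-2n^{-5}-2^{-n}.\qquad∎$$

We apply this lemma to three moves. The first bounds the trace of $\Sigma$.

**Lemma 3.** *For typical $a$, we have $D(\nu_a)=O(n/r)$ and $\|\mu_a\|^2=O(1+T)$.*

*Proof.* Let $W$ be $p$-noise with $p=r/(4n)$. It satisfies (M1) by (2). Put $v=t\mu_a$ with $t=\min\{1/4,\sqrt{p\lambda/2}/\|\mu_a\|\}$. The kernel $W_a$ first overwrites each coordinate $i$ independently by $-\operatorname{sgn}(v_i)$ with probability $|v_i|$, and then applies $W$. Its flip probabilities differ from $p$ by at most $(1-2p)|v_i|$. So the sum in (M2) is at most $\prod_i(1+v_i^2/p)\le e^{\lambda/2}$.

Overwriting maps $U$ to the distribution $U'$ with density $\prod_i(1-v_ix_i)$. It maps $\nu_a$ to a distribution $\nu'$ with means $(1-|v_i|)\mu_{a,i}-v_i$. By data processing and $\ln(1+z)\le z$,
$$D(\nu')=\mathrm{KL}(\nu'\|U')+\mathrm E_{\nu'}\sum_i\ln(1-v_ix_i)\le D(\nu_a)-t\|\mu_a\|^2/2 .$$
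By (F2), applying $W$ multiplies the divergence by at most $1-3p$. Lemma 2 therefore gives both $3pD(\nu_a)\le3\varepsilon$ and $t\|\mu_a\|^2/2\le3\varepsilon$. The latter means $\|\mu_a\|^2\le\max\{24\varepsilon,\,72\varepsilon^2/(p\lambda)\}$. ∎

The second move controls the largest eigenvalues of $\Sigma$.

**Lemma 4.** *Let $P$ be an orthogonal projection of rank $k$. For typical $a$, we have $\|P\mu_a\|^2=O(1+kn\lambda/r^2)$.*

*Proof.* Write $X=\operatorname{sgn}(G)$, where $G\sim\mathcal N(0,I)$ and $A$ depends on $G$ only through $X$. Let $t=\min\{1,cr^2/(kn\lambda)\}$ for a small constant $c$, and let $B=I-(1-\sqrt{1-t})P$. With a fresh $Z\sim\mathcal N(0,I)$, put
$$G'=BG+\sqrt t\,PZ,\qquad X'=\operatorname{sgn}(G').$$
This defines a kernel $W$, and we take $W_a=W$.

To verify (M1), note that the vectors $G^\pm=(G\pm G')/2$ are independent Gaussians with covariances $(I\pm B)/2$. Coordinate $i$ flips exactly when $|G_i^+|<|G_i^-|$. Since $I-B\preceq tP$, we have $\|G^-\|^2=O(tk\lambda)$ with probability $1-\delta/2$. Since $B\succeq0$, the vector $G^+$ is the sum of an $\mathcal N(0,I/2)$ vector and an independent remainder. Given $G^-$ and this remainder, the flips are independent, and their probabilities sum to at most $2\sqrt n\|G^-\|\le r/3$. Now (2) applies.

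Given $A=a$, the vector $G$ has divergence $D(\nu_a)$ from $\mathcal N(0,I)$ and mean $\tilde\mu=\sqrt{2/\pi}\,\mu_a$. Its divergence from $\mathcal N(\tilde\mu,I)$ is thus $D(\nu_a)-\|\tilde\mu\|^2/2$. The map $G\mapsto G'$ sends $\mathcal N(\tilde\mu,I)$ to $\mathcal N(B\tilde\mu,I)$, and $G'$ has mean $B\tilde\mu$. Data processing yields
$$D(\nu_aW)\le D(\nu_a)-\tfrac12\|\tilde\mu\|^2+\tfrac12\|B\tilde\mu\|^2=D(\nu_a)-t\|P\mu_a\|^2/\pi .$$
Lemma 2 completes the proof. ∎

### 6.2 A Move That Gains Both Logarithms

For large $k$ we need a sharper bound than Lemma 4. The third move draws a Gaussian vector in the range of $P$ and flips only coordinates at which this vector is unusually large. This gains a factor $\ln n$. Shifting the Gaussian vector towards $P\mu_a$ gains a factor $\lambda$.

We begin with a step on one coordinate that preserves the uniform distribution exactly. Let $s=\sqrt{\gamma\ln n}$.

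**Lemma 5.** *There are functions $w_0,w_1,w_2:\mathbb R\to\mathbb R$ with supremum norms and Lipschitz constants $O^*(1)$, whose means under $\mathcal N(0,1)$ are $2$, at least $s$, and $0$, respectively, such that the following holds. For $0\le\eta\le n^{-1/10}$ there is a random map $(\xi,z)\mapsto(\xi',z')$ on $\{\pm1\}\times\mathbb R$ with these properties:*

1. *It preserves the product of the uniform distribution and $\mathcal N(0,1)$.*
2. *The value $z'$ is a function of $(\xi,z)$, and $z'-z=\eta\xi w_1(z)+\eta^2w_2(z)+O^*(\eta^3)$.*
3. *$\Pr[\xi'\neq\xi\mid\xi,z]\le\eta w_0(z)+O^*(\eta^2)$.*

*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix a smooth even function $\chi$ that equals $1$ on $[0,1/2]$, decreases on $[1/2,1]$, and vanishes on $[1,\infty)$. Put $\psi(z)=\chi(z/s)$. On $[-s,s]$ we have $1/\varphi=O^*(1)$, so $\eta|\psi'|\le\varphi/2$ everywhere. We may therefore define $z'$ by
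$$\Phi(z')-\eta\xi\psi(z')=\Phi(z).$$
If $z\sim\mathcal N(0,1)$, then given $\xi$ the variable $z'$ has density $\varphi-\eta\xi\psi'$. When $\xi\psi'(z')<0$, flip $\xi$ with probability $\eta|\psi'|/(\varphi+\eta|\psi'|)$, evaluated at $z'$. Otherwise keep $\xi$. This moves the excess density of one sign to the other sign, which proves the first property.

As a function of $t=\eta\xi$, the solution satisfies $dz'/dt=\psi(z')/(\varphi(z')-t\psi'(z'))$. It is constant if $|z|\ge s$ and stays in $[-s,s]$ otherwise. Its first three derivatives are therefore $O^*(1)$. Taylor's theorem gives the second property with
$$w_1=\psi/\varphi,\qquad w_2=\tfrac12\big(w_1w_1'+\psi\psi'/\varphi^2\big).$$
The flip probability is at most $\eta w_0(z')$ for $w_0=|\psi'|/\varphi$, which gives the third. Finally, $\int|\psi'|=2$, $\int\psi\ge s$, and $w_2$ is odd. ∎

**Lemma 6.** *Suppose $n^{1/3}\le r\le n^{2/3}$, and let $P$ be an orthogonal projection of rank $k=\lfloor rn^{-10\gamma}\rfloor$. For typical $a$, we have $\|P\mu_a\|^2=O(kT/(r\ln n))$.*

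*Proof.* We define the move, show that it is small, and then compute how much information it erases.

**The move.** Let $V$ be the range of $P$, and let $\mathcal N_V$ be the standard Gaussian distribution on $V$. Let $u_i$ be the $i$th column of $P$ and $\ell_i=\|u_i\|\le1$. Then $\sum_i\ell_i^2=k$ and $\langle u_i,u_j\rangle=P_{ij}$. Coordinates with $\ell_i=0$ are left alone and omitted below. Put
$$\kappa=\frac r{8\sqrt{nk}}=O^*(n^{-1/6}).$$
Start with a vector $g_0\in V$. For $i=1,\dots,n$, apply Lemma 5 with $\eta=\kappa\ell_i$ to $X_i$ and $z_i=\langle u_i,g_{i-1}\rangle/\ell_i$. Call the result $(X_i',z_i')$, and set
$$g_i=g_{i-1}+(z_i'-z_i)\,u_i/\ell_i .$$
Each step changes only $X_i$ and the component of the vector along $u_i$, so it preserves $U\otimes\mathcal N_V$. Note that $z_i$ is a function of $g_0$ and $X_1,\dots,X_{i-1}$.

The kernel $W$ maps $X$ to $X'$ using $g_0\sim\mathcal N_V$. To define $W_a$, write
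$$v=P\mu_a,\qquad Q=\|v\|^2,\qquad\theta=\sqrt{\lambda/(2Q)},$$
and shift the mean of $g_0$ to $\theta v$. If $Q=0$, no shift is made. The shift has a density of second moment $e^{\theta^2Q}=\delta^{-1/2}$, so (M2) holds by data processing.

**The values $z_i$ barely move.** Let $\bar z_i=\langle u_i,g_0\rangle/\ell_i$ and $\Delta_i=z_i-\bar z_i$. By Lemma 5,
$$\ell_i\Delta_i=\ell_iM_i+R_i,\qquad M_i=\kappa\sum_{j<i}\frac{P_{ij}}{\ell_i}X_jw_1(z_j),\qquad R_i=\sum_{j<i}P_{ij}b_j,$$
where $b_j=O^*(\kappa^2\ell_j)$.

The strictly lower triangular part of $P$ has operator norm at most $\lceil\log_2n\rceil$. Indeed, if we halve the index set recursively, each level contributes submatrices of $P$ on disjoint rows and columns. So $\|R\|=O^*(\kappa^2\sqrt k)$ always holds.

Let $X\sim U$ and $g_0\sim\mathcal N_V$ be independent. Then $M_i$ is a martingale sum, and $\sum_jP_{ij}^2=\ell_i^2$. By Azuma's inequality and a union bound, the event
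$$\mathcal G:\qquad M_i=O^*(\kappa)\ \text{ and }\ \langle u_i,X\rangle=O^*(\ell_i)\quad\text{for all }i$$
has probability at least $1-\delta/4$. On $\mathcal G$ we have $\sum_i\ell_i^2\Delta_i^2=O^*(\kappa^2k)$.

**Verifying (M1).** Given $X$ and $g_0$, the flips are independent. On $\mathcal G$, their probabilities sum to at most
$$\kappa\sum_i\ell_iw_0(\bar z_i)+O^*\Big(\kappa\sum_i\ell_i|\Delta_i|+\kappa^2k\Big).$$
The second term is $O^*(\kappa^2\sqrt{nk})=o(r)$. The first has mean $2\kappa\sum_i\ell_i\le r/4$. As a function of $g_0$, it has Lipschitz constant $O^*(\kappa\sqrt n)=O^*(r/\sqrt k)$, because $\sum_i|\langle u_i,g\rangle|\le\sqrt n\|g\|$. By Gaussian concentration, it exceeds $0.3r$ with probability at most $\exp(-kn^{-O(\gamma)})\le\delta/4$. Together with (2), this proves (M1).

**The erased information.** From now on, we condition on a typical $a$ and use $W_a$. Thus $X\sim\nu_a$ and $g_0$ are independent. Data processing, superadditivity of divergence from a product measure, and the variational formula give
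$$D(\nu_a)+\tfrac12\theta^2Q\ \ge\ D(\nu_aW_a)+\mathrm{KL}(g_n\|\mathcal N_V)\ \ge\ D(\nu_aW_a)+\theta\,\mathrm E\langle v,g_n\rangle-\tfrac12\theta^2Q .$$
We have $\mathrm E\langle v,g_0\rangle=\theta Q$ and $\langle v,u_i\rangle=v_i$. Lemmas 2 and 5 therefore imply
$$3\varepsilon\ \ge\ \theta\,\mathrm E\langle v,g_n-g_0\rangle=\theta\kappa\sum_iv_i\,\mathrm E\big[X_iw_1(z_i)+\kappa\ell_iw_2(z_i)+O^*(\kappa^2\ell_i^2)\big]. \tag{3}$$

We may assume $Q\ge kT/(r\ln n)$, so that $n/r=O^*(Q)$. By Lemma 3 and $r^3\le n^2$,
$$D(\nu_a),\quad\|\mu_a\|^2,\quad\kappa^{-2},\quad\kappa^2k\qquad\text{are all }O^*(Q). \tag{4}$$
By $(*)$, the event $\mathcal G$ fails with probability at most $n^{-6}$. The bounds $M_i=O^*(\kappa\sqrt n)$ and $|\langle u_i,X\rangle|\le\ell_i\sqrt n$ always hold. Hence $\mathrm EM_i^2=O^*(\kappa^2)$ and $v_i=\mathrm E\langle u_i,X\rangle=O^*(\ell_i)$. It follows that
$$\sum_i\ell_i^2\,\mathrm E\Delta_i^2=O^*(\kappa^2k),\qquad\sum_iv_i^2\,\mathrm E\Delta_i^2=O^*(\kappa^2Q+\kappa^4k)=O^*(\kappa^2Q). \tag{5}$$
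Also, $\bar z_i$ is independent of $X$ and normal with variance $1$ and mean $\theta v_i/\ell_i=O^*(\kappa)$. We split the sum in (3) into three parts.

*Main part.* Let $\bar w\ge s$ be the standard Gaussian mean of $w_1$. Using $\langle v,\mu_a\rangle=Q$ and (4),
$$\sum_iv_i\,\mathrm E[X_iw_1(\bar z_i)]=\sum_iv_i\mu_{a,i}\big(\bar w+O^*(\kappa)\big)=\bar wQ+O^*(\kappa Q).$$

*Replacing $\bar z_i$ by $z_i$.* Let $\beta_i=\mathrm E[X_i\mid X_1,\dots,X_{i-1}]$. The chain rule and Pinsker's inequality give $\sum_i\mathrm E\beta_i^2\le2D(\nu_a)$. Since $z_i$ and $\bar z_i$ depend only on $g_0$ and $X_1,\dots,X_{i-1}$,
$$\sum_iv_i\,\mathrm E\big[X_i(w_1(z_i)-w_1(\bar z_i))\big]=\sum_iv_i\,\mathrm E\big[\beta_i(w_1(z_i)-w_1(\bar z_i))\big]=O^*(\kappa Q).$$
The last step uses Cauchy–Schwarz, (4), and (5).

*Higher orders.* We have $\mathrm Ew_2(z_i)=O^*(\kappa+\mathrm E|\Delta_i|)$. By (5) and (4), the remaining terms contribute
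$$O^*\Big(\kappa\sum_i|v_i|\,\ell_i\,(\kappa+\mathrm E|\Delta_i|)\Big)=O^*\big(\kappa^2\sqrt{kQ}\big)=O^*(\kappa Q).$$

For small $\gamma$ we have $O^*(\kappa)=o(1)$, so the sum in (3) is at least $sQ/2$. Hence $3\varepsilon\ge\frac12s\kappa\sqrt{\lambda Q/2}$. This gives $Q\le72\varepsilon^2/(s^2\kappa^2\lambda)=O(kT/(r\ln n))$. ∎

### 6.3 From Posterior Means to Estimation Error

Let $\Lambda=1+\min\{T,\ T^2/(r\ln n)\}$.

**Lemma 7.** *Under (1), every algorithm that is private at radius $r$ satisfies $\|\Sigma\|_F^2=O(\Lambda)$.*

*Proof.* Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Sigma$. They lie in $[0,1]$ by Jensen's inequality. If $P$ projects onto the first $j$ eigenvectors, then $\sigma_1+\dots+\sigma_j=\mathrm E\|P\mu_A\|^2$. Atypical outputs contribute only $O(n^{-5})$ to this expectation.

Lemma 3 gives $\|\Sigma\|_F^2\le\operatorname{tr}\Sigma=O(1+T)$, which settles the case $T\ge r\ln n$. In the remaining case, (1) implies $r\ge n^{1/3}$. We may also assume $r\le n^{2/3}$. Indeed, privacy at a larger radius implies privacy at radius $\lfloor n^{2/3}\rfloor$, where the claimed bound is already $O(1)$.

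Let $k=\lfloor rn^{-10\gamma}\rfloor$. Lemma 4 gives $\sigma_j=O(1/j+n\lambda/r^2)$, so by (1),
$$\sum_{j\le k}\sigma_j^2=O\Big(1+n^{-10\gamma}\frac{\lambda^4}{\varepsilon^4}\cdot\frac{T^2}r\Big)=O(\Lambda).$$
Lemma 6 gives $\sigma_k=O(T/(r\ln n))$, so $\sum_{j>k}\sigma_j^2\le\sigma_k\operatorname{tr}\Sigma=O(\Lambda)$. ∎

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that the following holds for all large $\tau$. Let $\tau^{-\gamma}\le\varepsilon\le1$, $\exp(-\tau^\gamma)\le\delta\le\tau^{-50}$, and $10\ln(1/\delta)\le\alpha\le\tau$. Then the optimal error of a seedwise $(\varepsilon,\delta)$-LDP scheme is*
$$\Theta\left(\min\left\{1,\ \frac{\sqrt{\alpha\ln(1/\delta)}}{\varepsilon\sqrt\tau}+\frac{\alpha^{3/2}\ln(1/\delta)\sqrt{\ln\tau}}{\varepsilon^2\tau}\right\}\right).$$

*Proof.* The assumptions imply (1), and the displayed expression is $\Theta(\Lambda^{-1/2})$. The upper bound follows from Theorem 2 and the trivial estimator.

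For the lower bound, let $\rho_1=c\Lambda^{-1/2}$ for a small constant $c\le1/2$. Let $Z$ indicate that the estimate exceeds $\Gamma(\rho_1/2)$, and let $F(\rho)$ be the expectation of $Z$ on $\rho$-correlated inputs. Since $\rho_1\sqrt n\to\infty$, the value $\langle X,Y\rangle/n$ is within $\rho_1/4$ of its mean with probability $1-o(1)$. A scheme with error at most $\rho_1/20$ would therefore satisfy
$$F(\rho_1)-F(0)\ge1/3-o(1). \tag{6}$$

Each pair $(X_i,Y_i)$ has probability mass function $(1+\rho x_iy_i)/4$. Let $S$ be the random set of copied coordinates. Differentiating one factor at a time gives
$$F'(\rho)=\sum_i\mathrm E[ZX_iY_i\mid i\notin S]=\frac1{1-\rho}\,\mathrm E\Big[Z\sum_{i\notin S}X_iY_i\Big].$$

Condition on $\omega$, $S$, and $X_S$. Consider the algorithm that overwrites the coordinates in $S$ by these fixed values and then runs $\mathcal A_\omega$. It is private at radius $r$, and its posterior means vanish on $S$. The two sketches $A$ and $A'$ are its outputs on independent uniform inputs. The conditional expectation of $Z\sum_{i\notin S}X_iY_i$ is thus
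$$\mathrm E\big[Z\langle\mu_A,\mu_{A'}\rangle\big]\le\big(\mathrm E\langle\mu_A,\mu_{A'}\rangle^2\big)^{1/2}=\|\Sigma\|_F=O(\sqrt\Lambda),$$
by Lemma 7. So $F(\rho_1)-F(0)\le O(c)$, which contradicts (6) for small $c$. ∎

**Comparing Averaged and Seedwise Privacy.** Fix $\varepsilon>0$ and $0<\delta\le1/100$. Among $\lfloor\tau/\alpha\rfloor$ one-bit MinHash values, two fixed neighbors differ in at most $1/\delta$ positions with probability $1-\delta$, by Markov's inequality. Randomized response with budget $\varepsilon\delta$ per position thus gives averaged privacy and error $O(\sqrt{\alpha/\tau})$, as in [1].

By Theorem 1, seedwise privacy increases the error by a factor $\Omega(\alpha/\sqrt\tau)$ for $\sqrt\tau\le\alpha\le\tau^{2/3}$. At $\alpha=\tau^{2/3}$, the error goes from $O(\tau^{-1/6})$ to $\Omega(1)$. For constant $\delta$ and $\alpha\ge\sqrt\tau$, Theorems 1 and 2 leave a gap of $O(\sqrt{\ln\tau})$. Theorem 3 closes it only for the smaller values of $\delta$ stated there.

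## 7 Related Work

The model with parameters $\alpha$ and $\tau$ is due to Aumüller, Bourgeat, and Schmurr [1]. We compare with their `RRMinHash` bound. They also state a bound of order $(\alpha/\tau)^{4/5}$ for `NoisyMinHash`, but its proof counts differing hash values with a lemma that assumes $J(x,y)\ge1-\alpha/\tau$, so it does not cover general pairs. Li and Li [12] make a minor correction to the privacy calibration of [1] and extend the approach to one permutation hashing. Their variants for $\alpha=1$ either charge bad hash functions to $\delta$ or satisfy pure privacy.

Stausholm [16, Sect. 2.1.1] is closest to our question. She points out that the Euclidean sketches of Kenthapadi et al. [11] charge bad projection matrices to $\delta$, and she avoids this for neighbors at $\ell_1$-distance one. Running her sketch with budget $\varepsilon/\alpha$ gives an error bound that becomes trivial at $\alpha\approx\varepsilon\sqrt\tau$. Our sketch reaches further by combining known parts: the noisy projection of [11], Broder's bottom-$k$ sampling [7], and the union bound behind the restricted isometry property [6]. Das and Dasgupta [8] require privacy for every fixed sketching matrix in regression. Their lower bounds concern the additive noise needed for a given linear sketch, whereas ours apply to all schemes.

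The strongest earlier lower bound that we know for our problem comes from McGregor et al. [14]. They show that two-party private protocols for Hamming distance on $n$ bits have error $\tilde\Omega(\sqrt n)$ for constant $\varepsilon$ and small $\delta$. Replacing each item by $\Theta(\alpha)$ copies gives $\tilde\Omega(\sqrt{\alpha/\tau})$ for Jaccard similarity. That argument also applies to averaged privacy, so it cannot give the term $\alpha^{3/2}/\tau$.

Several ideas in our proofs come from elsewhere. Bounding information through privacy goes back to [14], and Hadar et al. [10] use strong data processing to bound the accuracy of correlation estimates. Coupling arguments for private testing appear in [3]. Norms of a matrix associated with a channel govern the testing bounds of [2]. To our knowledge, the threshold at $\tau^{2/3}$, the separation of the two privacy notions, and the spectral bounds of Section 6 are new.
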